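# How Far Can Training Move Activation Sparsity? Depth-Free Worst-Case Bounds at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse hidden layers save computation only if they remain sparse after training. Price et al. (2024) prescribed sparsity at initialization using clipped thresholding activations on the Edge of Chaos, and observed that it persisted. We give a worst-case theory of this persistence for fully connected networks with these activations. The constants do not depend on depth, which may be exponential in a power of the width.

For every clipping level and a fixed normalized input, all parameters within layerwise operator distance $\varepsilon$ of a wide random initialization have sparsity within $O(\varepsilon^{2/5})$ of the target, with high probability. The exponent $2/5$ is optimal. For sufficiently small clipping levels, we control all inputs and all parameters simultaneously: the average drift in sparsity is bounded in terms of the average movement of a layer. This second guarantee does not follow from stability of the variance map. For the clipped ReLU at high sparsity, there are clipping levels at which the variance map has a globally attracting fixed point, yet some input keeps every layer denser than prescribed.

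## 1 Introduction

A zero in a hidden layer removes a column of the next weight matrix from the forward pass. Price et al. (2024) showed how to produce a prescribed fraction of zeros at initialization in very deep networks. They found that the shifted ReLU and soft thresholding have unstable variance maps on the Edge of Chaos (EoC), and that clipping repairs this. In their stable training runs, the prescribed sparsity was still present after training and on test data.

Gaussian process theory does not explain that observation, because it concerns independent random weights and a fixed input. Training changes all layers in a coordinated way, and on the EoC there is no first-order contraction to stop these changes from accumulating with depth. We determine how large their effect on sparsity can be.

We consider networks of depth $L$, width $N$ and input $x\in\mathbb R^N$,
$$h^1=W^1x+b^1,\qquad h^{l}=W^{l}\phi(h^{l-1})+b^{l}\quad(2\le l\le L).$$
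For $\tau,m>0$, the activation $\phi$ is one of
$$\mathsf{CReLU}_{\tau,m}(h)=\min\{(h-\tau)_+,m\},\qquad \mathsf{CST}_{\tau,m}(h)=\operatorname{sign}(h)\,\mathsf{CReLU}_{\tau,m}(|h|).$$

Let $Z\sim\mathcal N(0,1)$. The EoC initialization $\Theta_0$ has independent entries. For $l\ge2$ they are $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/N)$ and $b^l_i\sim\mathcal N(0,\sigma_b^2)$, where
$$\sigma_w^{-2}=\mathbb E\phi'(Z)^2,\qquad \sigma_b^2=1-\sigma_w^2\,\mathbb E\phi(Z)^2 .$$
Here $\sigma_b^2>0$, because $\mathbb E\phi(Z)^2<\mathbb EZ\phi(Z)=\mathbb E\phi'(Z)^2$. The first layer preserves variance: $W^1_{ij}\sim\mathcal N(0,1/N)$ and $b^1=0$.

With $\psi=\sigma_w\phi$, the variance map and the gradient multiplier are
$$V(q)=\sigma_b^2+\mathbb E\psi(\sqrt qZ)^2,\qquad \chi(q)=\mathbb E\psi'(\sqrt qZ)^2.$$
Thus $V(1)=\chi(1)=1$. The formulae of Price et al. give $0<V'(q)<\chi(q)$. The prescribed sparsity is $s=\mathbb P(\phi(Z)=0)$.

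### 1.1 Main results

For arbitrary parameters $\Theta$, which may depend on $\Theta_0$, let $s_l(x;\Theta)$ be the fraction of zeros in $\phi(h^l)$. We measure the movement of layer $l$ by
$$\varepsilon_l=\|W^l-W_0^l\|_{\rm op}+|b^l-b_0^l|/\sqrt N,$$
where $|\cdot|$ is the Euclidean norm. Unless stated otherwise, $C,c>0$ depend only on $\phi$. Probabilities refer to $\Theta_0$.

**Theorem 1 (every clipping level).** Fix $\tau,m>0$ and an input with $|x|^2=N$.

(a) Let $\varepsilon\ge N^{-1/3}$. With probability at least $1-CLe^{-c\varepsilon^2N}$, every $\Theta$ with $\max_l\varepsilon_l\le\varepsilon$ satisfies, for all $l\le L$,
$$|s_l(x;\Theta)-s|\le C\varepsilon^{2/5},\qquad \big|\phi(h^l(x;\Theta))-\phi(h^l(x;\Theta_0))\big|\le C\varepsilon^{2/5}\sqrt N .$$

(b) Fix $0<\varepsilon\le c$ and $L\ge C\varepsilon^{-2/5}$. With probability tending to one as $N\to\infty$, some $\Theta$ with $\max_l\varepsilon_l\le\varepsilon$ has $s_l(x;\Theta)\le s-c\varepsilon^{2/5}$ in some layer. Only the biases need to change.

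A union bound extends (a) to exponentially large data sets. By Markov's inequality, it also covers all but an exponentially small fraction of any fixed distribution of normalized test inputs, when $\log L\ll\varepsilon^2N$.

Clipping is essential. Without it $V(q)\ge q$ for all $q$, so scaling the weights by any factor above one sends the mean-field variance to infinity.

For small $m$ we can remove all restrictions on the input and the parameters. Put
$$D_l(\Theta)=\sup_{x\in\mathbb R^N}|s_l(x;\Theta)-s|,\qquad \bar\varepsilon=\frac1L\sum_{l=1}^L\min\{\varepsilon_l,1\}.$$

**Theorem 2 (all inputs and all parameters).** For every $\tau>0$ there is $m_0(\tau)>0$ with the following property. If $m\le m_0(\tau)$ and $L\ge2$, then with probability at least $1-CLe^{-cN^{2/7}}$, every $\Theta$ satisfies
$$D_l(\Theta)\le C\Big(\max_j\varepsilon_j^{2/5}+\frac1l+N^{-1/7}\Big)\quad(l\le L),\tag{1}$$
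$$\frac1L\sum_{l=1}^LD_l(\Theta)\le C\Big(\bar\varepsilon^{\,2/5}+\frac{\log L}{L}+N^{-1/7}\Big).\tag{2}$$

Inequality (2) yields a conservation law for training. Let $\mathcal L\ge0$ be any loss, and suppose that iterates with step sizes $\eta_k$ satisfy the descent condition
$$\mathcal L(\Theta_{k+1})\le\mathcal L(\Theta_k)-|\Theta_{k+1}-\Theta_k|^2/(2\eta_k).$$
At time $t=\sum\eta_k$, Cauchy–Schwarz gives $|\Theta-\Theta_0|^2\le2t\mathcal L(\Theta_0)$, and hence $\bar\varepsilon^2\le4t\mathcal L(\Theta_0)/L$. Under the hypotheses of Theorem 2, the average drift therefore vanishes on all inputs at once as $N,L\to\infty$, provided $\log L=o(N^{2/7})$ and $t\mathcal L(\Theta_0)=o(L)$. No convergence of training is needed.

One might expect Theorem 2 to hold up to the bifurcation observed by Price et al.,
$$m_*(\tau)=\inf\{m>0:V\text{ has a fixed point other than }1\}.$$
For $m<m_*$, every orbit of $V$ converges to $1$. That expectation is false.

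**Theorem 3 (a hidden dense phase).** Let $\phi=\mathsf{CReLU}_{\tau,m}$ with $\tau\ge1$. Then $0<m_*<\infty$, and there are $m_1<m_*$, $q_1>1$ and $C,c>0$, depending only on $\tau$, such that the following holds for $m_1<m<m_*$. With probability at least $1-CLe^{-cN}$, some input with $|x|^2=q_1N$ satisfies
$$s_l(x;\Theta_0)\le s-c\qquad\text{for every }l\le L.$$

### 1.2 Related work

EoC theory is due to Poole et al. (2016) and Schoenholz et al. (2017). Hayou et al. (2019) analysed the polynomial convergence of correlations, which underlies our cubic damping term. Dent and Tanner (2026) continue the work of Price et al., studying finite-width corrections and the choice of fixed-point variance. Their evidence on sparsity after training is also experimental. Li and Saad (2019) study large deviations under random perturbations, and Giryes et al. (2014) follow the mean width of a data set through random layers.

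The closest worst-case estimate is the forward perturbation lemma of Allen-Zhu et al. (2019) for ReLU networks. It requires a radius of order $L^{-9/2}$, up to logarithms. Song et al. (2021) use the persistence of sparsity for two-layer shifted ReLU networks in the kernel regime. Theorem 1 allows a radius independent of both width and depth. Width-independent changes in operator norm are the scale associated with feature learning (Yang et al., 2023). Inputs designed to destroy sparsity were studied empirically by Shumailov et al. (2021).

Our potential is a weighted form of the Wills functional (Vitale, 1996). Using the comparison of Gordon (1985) for exponential moments is an idea of Stojnic (2013). Theorem 3 adapts the energy method of Kaufman (1968), and Theorem 1(b) uses Gaussian conditioning as in Bayati and Montanari (2011). Standard concentration, contraction, Chevet and Sudakov inequalities are in Vershynin (2018).

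### 1.3 Organisation of the paper

Section 2 describes how a layer acts on a set of hidden states. Sections 3, 4 and 5 prove Theorems 1(a), 2 and 3, and Section 6 lists open questions. Appendix A contains two single-neuron calculations. Appendix B proves Theorem 1(b).

## 2 Propagating sets of hidden states

Encode a hidden layer by
$$\xi(h)=(\psi(h)/\sqrt N,\ \sigma_b)\in\mathbb R^{N+1}.$$
The next preactivation is $G\xi(h)+u$. Here $G$ is a standard Gaussian matrix formed from the initial weights and bias, and $u$ is the effect of changing them. In layer $l$ we have $|u|\le(1+m)\varepsilon_l\sqrt N$. For a normalized input, the first layer has the same form with state $(x/\sqrt N,0)$.

We follow a compact set $T$ of possible states together with a unit reference vector $o$, both independent of $G$. A layer with *budget* $U$ maps them to
$$T'=\{\xi(G\xi+u):\xi\in T,\ |u|\le U\sqrt N\},\qquad o'=\frac{\xi(z)}{|\xi(z)|},\quad z=Go.$$
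All these sets lie in a ball of radius $C$. The letters $g,g',\tilde g$ denote independent standard Gaussian vectors or scalars. Define
$$\operatorname{rad}T=\sup_T|\xi-o|,\qquad \operatorname{dev}T=\sup_T\big||\xi|^2-1\big|,\qquad w(T)=\frac{\mathbb E\sup_T\langle g,\xi\rangle}{\sqrt N}.$$
When a scale $R\ge N^{-1/7}$ is given, *with high probability* (w.h.p.) means with probability at least $1-Ce^{-cR^5N}$.

**Lemma 4.** Let $Y$ be a subset of the sphere of radius $r$. Let $H\subset\mathbb R^N$, $a\in\mathbb R^N$ and $\Lambda>0$, and let $F$ be bounded and continuous. With $Z$ independent of $G$, the variable
$$\sup_{y\in Y,\,h\in H}\{F(h)-\Lambda|h-a-Gy|\}+\Lambda rZ$$
is stochastically dominated by
$$\Lambda\sup_{y\in Y}\langle g,y\rangle+\sup_{h\in H}\{F(h)-\Lambda|h-a-r\tilde g|\}.$$

*Proof.* We use Gordon's theorem in the following form. Suppose that centred Gaussian arrays $X_{ij},X'_{ij}$ have equal covariances within each row $i$, and that between rows the covariances of $X$ are at least those of $X'$. Then for any constants $c_{ij}$, the variable $\max_i\min_j(X_{ij}+c_{ij})$ is stochastically dominated by $\max_i\min_j(X'_{ij}+c_{ij})$.

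Take rows $(y,h)$, columns $\lambda$ with $|\lambda|=\Lambda$, constants $F(h)-\langle\lambda,h-a\rangle$, and
$$X=\langle\lambda,Gy\rangle+\Lambda rZ,\qquad X'=r\langle\lambda,\tilde g\rangle+\Lambda\langle g,y\rangle.$$
The difference of covariances is $(\Lambda^2-\langle\lambda,\lambda'\rangle)(r^2-\langle y,y'\rangle)$. It is nonnegative and vanishes when $y=y'$. Approximation by finite sets completes the proof. ∎

**Lemma 5.** Let $f:\mathbb R^2\to\mathbb R$ be a fixed Lipschitz function, with constant $A$ in its first argument. For $\iota>0$, with probability at least $1-2e^{-c\iota^2N}$,
$$\Big|\frac1N\sum_if\big((G\xi+u)_i,z_i\big)-\mathbb Ef(\langle g,\xi\rangle,\langle g,o\rangle)\Big|\le2A(w(T)+U)+\iota$$
for all $\xi\in T$ and $|u|\le U\sqrt N$.

*Proof.* Removing $u$ costs at most $AU$. Symmetrization and contraction bound the expectation of each one-sided supremum by $2Aw(T)$. These suprema are $C/\sqrt N$-Lipschitz in $G$, so Gaussian concentration applies. ∎

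Taking $f(h,z)=\psi(h)^2$ gives, with $C_0=4\sigma_w^2m$,
$$\operatorname{dev}T'\le\sup_T|V(|\xi|^2)-1|+C_0(w(T)+U)+\iota.\tag{3}$$

**Lemma 6.** If $\operatorname{rad}T\le R\le1$ and $w(T),U\le R^{3/2}$, then w.h.p. every $h=G\xi+u$ with $\xi\in T$ and $|u|\le U\sqrt N$ gives sparsity within $CR$ of $s$.

*Proof.* Let $d_i=\operatorname{dist}(z_i,\{\pm\tau\})$ and $A=\operatorname{diag}(1/\max\{R,d_i\})$. By Hoeffding's inequality, w.h.p. the sparsity of $\phi(z)$ is within $R$ of $s$, at most $CRN$ indices have $d_i\le R$, and
$$\|A\|_F^2+|Az|^2\le CN/R.$$
If $d_i>R$ and exactly one of $\phi(h_i),\phi(z_i)$ vanishes, then $|A_{ii}(h_i-z_i)|\ge1$. It therefore suffices to prove $|A(h-z)|\le C\sqrt{RN}$.

Write $h-z=dz+Gy+u$ with $y\perp o$ and $|d|,|y|\le R$. The terms $dAz$ and $Au$ satisfy the bound. The vectors $Gy$ are independent of $z$, and Chevet's inequality gives
$$\mathbb E\big[\sup_y|AGy|\,\big|\,z\big]\le C\big(R\|A\|_F+\|A\|_{\rm op}\sqrt N\,w(T)\big)\le C\sqrt{RN}.$$
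This supremum is $1$-Lipschitz in $G$, so concentration finishes the proof. ∎

## 3 Depth-free stability at every clipping level

The exponent $2/5$ reflects a balance. Over $K$ layers, perturbations of size $\varepsilon$ create width $K\varepsilon$, and this width creates radius $R\approx K^{3/2}\varepsilon$. The kinks of $\phi$ contract distances of size $R$ over $K\approx1/R$ layers. To prove that they also dissipate width, we combine both quantities in one potential.

For a small constant $\theta$ and a scale $R$, set
$$\beta^2=\theta/R,\qquad\alpha=3\beta^2/8,\qquad\eta=R^{1/4},\qquad\gamma=\theta^2R,$$
$$\Psi(T)=\frac1N\log\mathbb E_g\exp\sup_{\xi\in T}\Big\{\beta\sqrt N\langle g,\xi-o\rangle-\alpha N|\xi-o|^2+\eta N\big||\xi|^2-1\big|\Big\}.$$
Testing a single point, Jensen's inequality and Gaussian concentration give, respectively,
$$\beta^2(\operatorname{rad}T)^2\le8\Psi,\qquad\beta w(T)\le4\Psi,\qquad\Psi\le\beta w(T)+\tfrac12\beta^2(\operatorname{rad}T)^2+\eta\operatorname{dev}T.\tag{4}$$

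We first choose $\theta$ sufficiently small, and then $R_0$ sufficiently small. Throughout, $N^{-1/7}\le R\le R_0$. The notation $o(\cdot)$ refers to $R\to0$ with $\theta$ fixed, uniformly in the other variables. In Lemma 7 and Proposition 8, constants outside probability bounds do not depend on $\theta$.

The following estimate is proved in Appendix A.

**Lemma 7.** Let $\rho^2=d^2+r^2\le R^2$, and suppose $\delta=(1+d)^2+r^2-1$ satisfies $|\delta|\le2R^{4/3}$. Put $\zeta=(1+d)Z+r\tilde g$ and
$$f(h)=\beta g'(\psi(h)-\psi(Z))-\alpha(\psi(h)-\psi(Z))^2\pm\eta(\psi(h)^2-\psi(Z)^2).$$
There is $\kappa<1$ such that, for $0<t\le9\sqrt R$,
$$\log\mathbb E\exp\sup_v\Big\{f(\zeta+v)-\frac{\beta^2v^2}{2t}\Big\}\le\frac t2-\frac{t^2}{16}+B+o(R^2),$$
where $B=\beta^2\rho^2/8-c\beta^2\rho^3+\kappa\eta|\delta|\ge0$.

**Proposition 8.** If $\operatorname{rad}T\le R$, $\operatorname{dev}T\le R^{4/3}$ and $U\le R^{3/2}$, then w.h.p.
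$$\Psi(T')\le(1-\gamma)\Psi(T)+7\gamma^2+\beta U.$$

*Proof.* **Shells.** Write each $\xi\in T$ as $(1+d_\xi)o+y_\xi$ with $y_\xi\perp o$. Partition $T$ by rounding $(d_\xi,|y_\xi|)$ towards zero on a grid of mesh $\nu=R^3$. There are at most $R^{-C}$ shells. Such factors are $e^{o(R^2)N}$, since $N\ge R^{-7}$.

Fix a shell with grid point $(d,r)$, and define $\rho,\delta$ as in Lemma 7. Let $Y$ consist of its vectors $y_\xi$ shrunk to length $r$. Then $\sup_Y\langle g,y\rangle\le\max\{0,\sup\langle g,y_\xi\rangle\}$. By Jensen's inequality, restoring the components along $o$ can only increase the exponential moment of the supremum. Hence
$$\mathbb E\exp\big(\beta\sqrt N\sup_Y\langle g,y\rangle\big)\le\exp N\big[\Psi(T)+\alpha\rho^2-\eta|\delta|+o(R^2)\big].\tag{5}$$

**Penalization.** W.h.p. we have $\|G\|_{\rm op}\le3\sqrt N$ and $||\xi(z)|^2-1|\le R^{5/2}$. On this event, each preactivation $h$ coming from the shell lies in $H=\{h:|h-z|\le4R\sqrt N\}$. It also satisfies
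$$|h-(1+d)z-Gy|\le(U+6\nu)\sqrt N\quad\text{for some }y\in Y.$$

In the definition of $\Psi(T')$, replace $o'$ by $\xi(z)$ and $1$ by $|\xi(z)|^2$. This costs $O(R^{5/2})$. For the linear term, the cost follows by shifting the Gaussian vector and using $\beta^2R\le1$.

Let $f_i$ be $f$ with $(Z,g')=(z_i,g'_i)$, and let $\Lambda=(1-\gamma)\beta\sqrt N$. We obtain
$$e^{N\Psi(T')}\le e^{N(\beta U+o(R^2))}\sum_{\text{shells},\,\pm}\mathcal Z,\tag{6}$$
where
$$\mathcal Z=\mathbb E_{g'}\exp\sup_{y\in Y,\,h\in H}\Big\{\sum_if_i(h_i)-\Lambda|h-(1+d)z-Gy|\Big\}.$$

**Comparison.** Apply Lemma 4 conditionally on $z,g'$, and take exponential moments. With $\zeta=(1+d)z+r\tilde g$, this gives
$$\mathbb E\mathcal Z\le e^{-\Lambda^2r^2/2}\;\mathbb Ee^{\Lambda\sup_Y\langle g,y\rangle}\;\Gamma,\qquad\Gamma=\mathbb E\exp\sup_{h\in H}\Big\{\sum_if_i(h_i)-\Lambda|h-\zeta|\Big\}.\tag{7}$$

The exponent in $\Gamma$ is at most $C\beta R\sqrt N|g'|+CRN$. The event $\max\{|z|,|\tilde g|\}>2\sqrt N$ has probability at most $2e^{-cN}$ and is independent of $g'$, so it contributes at most $1$.

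Off that event, $|h-\zeta|=\omega\sqrt N$ with $\omega\le8R$. Let $t$ be the least positive multiple of $\nu$ with $t\ge\beta\omega/(1-\gamma)$. Then $t\le9\sqrt R$ and
$$-(1-\gamma)\beta\omega\le-\frac{\beta^2\omega^2}{2t}-\frac{(1-\gamma)^2t}{2}+\nu.$$
Sum over the possible $t$ and drop the constraints. The supremum and the expectation now factor over neurons. Since $\gamma t-t^2/16\le4\gamma^2$, Lemma 7 gives
$$\Gamma\le\exp N[4\gamma^2+B+o(R^2)].$$

**Conclusion.** By Jensen's inequality, the middle factor in (7) is at most the $(1-\gamma)$-th power of (5). Using $\alpha+\beta^2/8=\beta^2/2$, we get
$$\frac{\log\mathbb E\mathcal Z}{N}\le(1-\gamma)\Psi(T)+4\gamma^2+\beta^2(\gamma\rho^2-c\rho^3)+\Big[\frac{\beta^2d^2}{2}-(1-\gamma-\kappa)\eta|\delta|\Big]+o(R^2).$$
The third term is at most $C\beta^2\gamma^3\le\gamma^2$. The bracket is at most $o(R^2)$, because $2d=\delta-\rho^2$ and $\beta^2|\delta|=o(\eta)$. Apply Markov's inequality to the sum in (6), with failure probability $e^{-\gamma^2N}$. ∎

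Call $T$ *$R$-small* if
$$\operatorname{rad}T\le\theta^{1/4}R,\qquad w(T)\le\theta R^{3/2},\qquad\operatorname{dev}T\le R^{4/3}.$$

**Proposition 9.** Apply $K=\lceil\theta^{-3}/R\rceil$ layers to an $R$-small set, with fixed budgets of sum at most $\theta^{3/2}R^{3/2}$. With failure probability at most $CKe^{-cR^5N}$, every intermediate set has radius at most $R$ and width at most $R^{3/2}$, and the final set is $(R/2)$-small.

*Proof.* By (4), initially $\Psi\le2\theta^{3/2}R$. We show by induction that
$$\Psi(T_j)\le2\theta^{3/2}R(1-\gamma)^j+7\gamma+\beta\sum_{i\le j}U_i,\qquad\operatorname{dev}T_j\le R^{4/3}.$$
The first bound is below $\theta R/8$, so (4) gives the stated radius and width. Proposition 8 then advances the first bound. Inequality (3) with $\iota=R^{5/2}$ gives
$$\operatorname{dev}T_{j+1}\le\kappa_0\operatorname{dev}T_j+CR^{3/2}$$
for a fixed $\kappa_0\in(V'(1),1)$, which advances the second.

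At the end, $\Psi(T_K)\le9\theta^2R$ and $\operatorname{dev}T_K\le CR^{3/2}$. By (4), the final radius is at most $9\theta^{1/2}R$ and the final width is at most $36\theta^{3/2}R^{3/2}$. ∎

*Proof of Theorem 1(a).* Take $R=A\varepsilon^{2/5}$, with a constant $A\ge1$ so large that $K(1+m)\varepsilon\le\theta^{3/2}R^{3/2}$ whenever $R\le R_0$. If $R>R_0$ the claim is trivial. Otherwise, the initial singleton is $R$-small and we apply Proposition 9 block after block, with budgets $(1+m)\varepsilon$. The resulting sets contain the states of every admissible $\Theta$, including $\Theta_0$. Their radii bound the change in the hidden layers, and Lemma 6 bounds the change in sparsity. ∎

## 4 Controlling all inputs via strong clipping

Every hidden state lies in the cube $\Xi=\xi(\mathbb R^N)$, whatever the input and the preceding parameters. We show that a bounded number of layers makes this whole cube small. Put $M=\|\psi\|_\infty=\sigma_wm$, which has order $\sqrt m$ as $m\to0$. The next lemma is proved in Appendix A.

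**Lemma 10.** There is $c_0(\tau)\in(0,1/4]$ such that, for sufficiently small $m$, all $q\in[1/2,2]$ and all $0<\lambda\le4M$,
$$J(q,\lambda):=\mathbb E\sup_v\Big\{g'\psi(\sqrt qZ+v)-\frac{v^2}{2\lambda}\Big\}\le\frac{\chi(q)\lambda}{2}-\frac{c_0\lambda^2}{M}.$$

**Proposition 11.** For $m\le m_0(\tau)$ there are $K_0$ and $U_0>0$ such that $K_0$ layers with budgets $U_0$ map $\Xi$ to an $R_0$-small set, with probability at least $1-Ce^{-cN}$. The initial reference vector is arbitrary.

*Proof.* For small $m$, the constant $C_0$ in (3) lies between $1$ and $C(\tau)$. On $[1/2,2]$ we have $|\chi'|\le C(\tau)$ and $V'\le CM^2\le1/2$; the latter follows by differentiating the Gaussian density.

Suppose that, for some $a\le M$,
$$w(T)\le a,\qquad\operatorname{dev}T\le4C_0a.\tag{8}$$
This holds for $\Xi$ with $a=M$. On $T$ we then have $\chi(|\xi|^2)\le\bar\chi:=1+C_1(\tau)a$. Set $k=\bar\chi-2c_0a/M$, which lies in $[1/2,2]$.

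First suppose that $T$ lies on a sphere of radius $\sqrt q$ and that $U=0$. Taking expectations in Lemma 4 gives
$$\mathbb Ew(T')\le ka+\mathbb E\sup_v\Big\{\frac1N\langle g',\psi(\sqrt q\,\tilde g+v)\rangle-\frac{k|v|}{\sqrt N}\Big\}.$$
Write $\omega=|v|/\sqrt N$. If $\omega>4M$, the expression in braces is negative unless $|g'|>2\sqrt N$, an event with negligible contribution. If $\omega\le4M$, take $\lambda\ge\omega$ from a fixed fine grid in $(0,4M]$. By the law of large numbers, the first term in braces is at most
$$J(q,\lambda)+\frac{\omega^2}{2\lambda}\le\bar\chi\lambda-\frac{c_0\lambda^2}{M},$$
plus an error that does not depend on $v$ and tends to zero in $L^1$. Up to arbitrarily small errors, therefore,
$$\mathbb Ew(T')\le ka+\frac{M(\bar\chi-k)^2}{4c_0}=a+C_1a^2-\frac{c_0a^2}{M}\le a-\frac{c_0a^2}{2M},$$
where the last step uses that $m$ is small.

For general $T$, round the norms to a fixed fine grid. This changes widths by a constant times the mesh. By concentration, the width of a union of boundedly many sets exceeds their largest width by $O(N^{-1/2})$. Each image width is $C/\sqrt N$-Lipschitz in $G$, and the budget adds at most $\sigma_wU$.

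Combine this with (3). For any fixed $\iota>0$ and sufficiently small $U$, condition (8) then holds for $T'$, with probability at least $1-Ce^{-cN}$, with
$$a'=a-\frac{c_0a^2}{2M}+\iota.$$
After boundedly many layers, $a$ is as small as we wish, and it stays so during any further bounded number of layers.

It remains to reduce the radius. Let $\psi_n$ be the normalized Hermite coefficients of $\psi$, so that $\sum n\psi_n^2=\chi(1)=1$. For jointly Gaussian standard variables $X,Z$ with $\mathbb E(X-Z)^2=p\in(0,4]$,
$$\mathbb E(\psi(X)-\psi(Z))^2=2\sum_n\psi_n^2\big(1-(1-p/2)^n\big)<p,$$
because $\psi$ is not affine. The gap is uniform when $p$ is bounded away from zero. By Lemma 5 with $f(h,z)=(\psi(h)-\psi(z))^2$, all squared distances to the reference follow this map up to an error $C(a+U+\iota)$. A bounded number of further layers therefore brings the radius below $\theta^{1/4}R_0$. ∎

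*Proof of Theorem 2.* Let $R=2^{-j}R_0\ge N^{-1/7}$. Starting from $\Xi$, apply Proposition 11, then Proposition 9 at scales $R_0,R_0/2,\dots,2R$, and finally Lemma 6. This uses $n(R)\le C/R$ layers, and works for any fixed budgets of sum at most $cR^{3/2}$.

To cover all budgets at once, round them up to multiples of $c'R^{5/2}$, with $c'$ small. This leaves $e^{C/R}$ sequences. Since $R^5N\ge R^{-2}$, we may take a union bound over these sequences, the scales and the final layer. With the stated probability, for all $\Theta$, all these $R$ and all $l>n(R)$,
$$\sum_{l-n(R)<i\le l}\min\{\varepsilon_i,1\}\le cR^{3/2}\quad\Longrightarrow\quad D_l(\Theta)\le CR.\tag{9}$$

Taking $R$ to be a large multiple of $\max_i\varepsilon_i^{2/5}+1/l+N^{-1/7}$ proves (1).

By (9), the fraction of layers with $D_l>CR$ is at most $C/(RL)+C\bar\varepsilon R^{-5/2}$. Multiply by $R$ and sum over the dyadic scales above $R_1=\max\{\bar\varepsilon^{2/5},1/L,N^{-1/7}\}$. The average of $D_l$ is then at most
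$$C\big(R_1+(\log L)/L+\bar\varepsilon R_1^{-3/2}\big),$$
which proves (2). ∎

## 5 A dense phase that the variance map does not detect

Just below the bifurcation, $V$ almost has a second fixed point. Nearby trajectories separate there, which continually supplies enough different states for some of them to resist the drift back to $q=1$. We now prove Theorem 3 along these lines.

**The tangency.** For small $m$, all fixed points lie in $[1/2,2]$, where $V'\le1/2$. Thus $m_*>0$. The unclipped variance map is strictly convex and tangent to the diagonal at $1$. Hence $V(2)>2$ for large $m$, and boundedness of $V$ gives $m_*<\infty$.

At $m=m_*$, compactness and $V'(1)<1$ give a fixed point $q_1\ne1$. It has $V'(q_1)=1$, since otherwise it would persist below $m_*$. Therefore $\chi(q_1)>1$. For $\tau\ge1$, the function $\chi$ increases on $(0,1]$, so $q_1>1$.

Cauchy–Schwarz also gives
$$q_1=\big(\mathbb E[Z\,(\psi\psi')(\sqrt{q_1}Z)]\big)^2\le(q_1-\sigma_b^2)\,\mathbb E[Z^2\psi'(\sqrt{q_1}Z)^2].$$
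For $|\xi|^2=q_1$ and a unit vector $v$, the quantity $\mathbb E[\psi'(\langle g,\xi\rangle)^2\langle g,v\rangle^2]$ is a convex combination of $\chi(q_1)$ and the last expectation. It thus exceeds $1$, uniformly in $v$.

**Negative moments.** Write $\mathcal F\xi=\xi(G\xi)$ and $Q=|\mathcal F\xi-\mathcal F\tilde\xi|/|\xi-\tilde\xi|$. From now on $m$ is near $m_*$ and squared norms are near $q_1$. By continuity and Bernstein's inequality, there is $r_0>0$ such that
$$\mathbb P(Q\le1+c)\le e^{-cN}\qquad\text{if }0<|\xi-\tilde\xi|\le r_0.$$

Call $\xi$ *regular* if at least $pN$ coordinates of $G\xi$ lie in the middle third of $[\tau,\tau+m]$. Here $p$ is half the $\mathcal N(0,q_1)$ probability of that interval at $m_*$. If $\xi$ is regular and $Q\le t$ with $t$ small, then at least $pN/2$ coordinates of the standard Gaussian vector $G(\xi-\tilde\xi)/|\xi-\tilde\xi|$ have modulus at most $Ct$. A union bound over these coordinates gives
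$$\mathbb P(Q\le t,\ \xi\text{ regular})\le(Ct)^{pN/2}.$$
Hence $\mathbb E[Q^{-pN/4};\ \xi\text{ regular}]\le C^N$. By Hölder's inequality, for a small fixed $a>0$ and large $N$,
$$\mathbb E[Q^{-aN};\ \xi\text{ regular}]\le\begin{cases}e^{-c_1N}&\text{if }|\xi-\tilde\xi|\le r_0,\\ C^{aN}&\text{always.}\end{cases}\tag{10}$$

**The induction.** We maintain a probability measure on inputs whose layers so far all have sparsity at most $s-c$. Its image $\mu$ in the current layer is supported on $||\xi|^2-q_1|\le\omega$ and satisfies
$$\iint|\xi-\tilde\xi|^{-aN}\,d\mu\,d\mu\le e^{BN}.\tag{11}$$
Initially we take the uniform measure on $|x|^2=q_1N$, which satisfies (11) for a large constant $B$.

Let $S$ be the set of regular $\xi$ whose next layer meets the norm and sparsity requirements. We claim that, for suitable $\omega$ and $b\le c_1/8$,
$$\mu(S)\ge e^{-2bN}\quad\text{with probability at least }1-Ce^{-cN}.\tag{12}$$
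By (10), for $B$ large,
$$\mathbb E\iint_{S\times S}|\mathcal F\xi-\mathcal F\tilde\xi|^{-aN}\,d\mu\,d\mu\le e^{(B-c_1)N}+(C/r_0)^{aN}\le2e^{(B-c_1)N}.$$
By Markov's inequality, this integral is at most $e^{(B-c_1/2)N}$ except with probability $2e^{-c_1N/2}$. Conditioning on $S$ multiplies it by at most $e^{4bN}$. So (11) holds in the next layer, and the theorem follows from (12).

**Proof of (12).** Suppose that at least half of $\mu$ has $|\xi|^2\le q_1$, and let $\mu^-$ be its normalized restriction to that set. The other case is identical with the sign of $n$ below reversed.

The mean coordinate of $G\xi$ is $n(\xi)=\langle\bar g,\xi\rangle/\sqrt N$, where $\bar g$ is standard Gaussian. Draw $P=\lceil e^{bN}\rceil$ independent samples from $\mu^-$, with $b<1/4$. By (11), they are pairwise $e^{-(B+1)/a}$-separated except with probability $4P^2e^{-N}$. By Sudakov's inequality and concentration, some sample has $n\ge c_2\sqrt b$, except with probability $Ce^{-cN}$.

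If $\mu^-(n\ge c_2\sqrt b)<1/(2P)$, then all samples miss this set with conditional probability at least $1/2$. That inequality therefore has probability at most $Ce^{-cN}$. Also $\mathbb E\mu^-(n>C_2\sqrt b)\le e^{-3bN}$ for large $C_2$. Except with exponentially small probability, it follows that
$$\mu^-\big(c_2\sqrt b\le n\le C_2\sqrt b\big)\ge e^{-bN}/8.$$
The constants $c_2,C_2$ do not depend on $b$.

The centred part of $G\xi$ is independent of $\bar g$. Apply concentration for each $\xi$, and then Markov's inequality. Except with exponentially small probability, on at least half of the selected mass the next squared norm, sparsity and proportion of coordinates in the middle third match those of $\mathcal N(n(\xi),|\xi|^2)$, to any fixed tolerance.

Since $\psi^2$ is nondecreasing and nonconstant, the shift $n$ raises the next squared norm by an amount in $[c_3\sqrt b,C_3\sqrt b]$. Take $\omega=2C_3\sqrt b$. For $|q-q_1|\le\omega$, the tangency gives
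$$|V(q)-q|\le C\omega^2+C|m-m_*|\le c_3\sqrt b/4,$$
once $b$ and then $m_*-m_1$ are small. The squared norm thus increases, by at most $\omega$, and stays in the required interval. The sparsity is close to $\mathbb P(\sqrt{q_1}Z\le\tau)<s$, and $\xi$ is regular. This proves (12). ∎

## 6 Conclusions and avenues for future work

Clipping stabilizes a neighbourhood of the initialization whose size does not shrink with depth, and the worst change in sparsity there has order $\varepsilon^{2/5}$. Sufficiently strong clipping protects every input. Global stability of the variance map does not suffice for that.

Several questions remain. Our constants are not explicit, and we have not shown that $m_0(\tau)$ reaches the clipping levels used in experiments. For $\mathsf{CReLU}$ with $\tau\ge1$, Theorems 2 and 3 place the first failure of the all-input guarantee strictly between $0$ and $m_*$, without locating it. We do not claim that the averaged bound (2) or the width term $N^{-1/7}$ is optimal. The results say nothing about accuracy, and convolutional networks need a further argument.

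## A Single-neuron estimates

### Proof of Lemma 7

Put $\Delta=\zeta-Z$ and $D=\psi(\zeta)-\psi(Z)$. We first show that
$$\mathbb ED^2\le\rho^2-c\rho^3+C(\delta^2+\rho^4).\tag{13}$$
With $y$ uniform on $[0,1]$,
$$D^2=\Delta^2\,\mathbb E_y\psi'(Z+y\Delta)^2-\Delta^2\operatorname{Var}_y\psi'(Z+y\Delta).$$
The variable $Z+y\Delta$ has variance $1+O(|\delta|+\rho^2)$, and its covariance with $\Delta$ is $O(|\delta|+\rho^2)$. Gaussian regression and $\chi(1)=1$ bound the mean of the first term by $\rho^2+C(\delta^2+\rho^4)$.

If $r\ge\rho/2$, the event $\{\Delta\in[\rho,2\rho],\ \tau-Z\in[\rho/3,2\rho/3]\}$ has probability at least $c\rho$. On it the subtracted term is at least $c\rho^2$. If $r<\rho/2$, then $\rho^3\le Cd^2\le C(\delta^2+\rho^4)$. This proves (13).

Next, use the weight $e^{\beta g'D-\beta^2D^2/2}$ to shift $g'$ by $\beta D$. The expectation in the lemma becomes $\mathbb Ee^{Y+S}$, where
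$$Y=\frac{\beta^2D^2}{8}\pm\eta(\psi(\zeta)^2-\psi(Z)^2),\qquad\mu=\frac{\beta D}{4}\pm\frac{2\eta\psi(\zeta)}{\beta},$$
$$S=\sup_v\Big\{\beta(g'+\mu)E_v-(\alpha\mp\eta)E_v^2-\frac{\beta^2v^2}{2t}\Big\},\qquad E_v=\psi(\zeta+v)-\psi(\zeta).$$

The sub-Gaussian norm of $\mu$ is at most $C(\beta\rho+\eta/\beta)=o(1)$, and $0\le S\le Ct(g'+\mu)^2$. The sub-exponential norms of $S$ and $Y$ are thus at most $Ct$ and $C(\beta^2\rho^2+\eta\rho)$, respectively. Hence
$$\log\mathbb Ee^{Y+S}=\mathbb E(Y+S)+\tfrac12\operatorname{Var}(Y+S)+O((t+R)^3).\tag{14}$$

Only $|v|\le C(t/\beta)|g'+\mu|$ matters in $S$. If no kink lies that close to $\zeta$, then $S$ equals
$$S_0=\frac{tk^2(g'+\mu)^2}{2(1+2atk^2)},\qquad k=\psi'(\zeta),\quad a=\frac{\alpha\mp\eta}{\beta^2}=\frac38+o(1).$$
Since $\zeta$ has bounded density, the exceptional event has probability at most $C(t/\beta)^{9/10}$. Hölder's inequality gives
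$$\mathbb E|S-S_0|\le Ct(t/\beta)^{4/5}=o(t^2+R^2),\qquad\|S-tk^2g'^2/2\|_2=o(t).$$

Now $g'$ is independent of $(k,\mu)$. Also $\mathbb Ek^2=\chi(1+\delta)=1+o(R)$ and $\eta^2/\beta^2=o(R)$. Therefore
$$\mathbb ES\le\frac t2-\frac38t^2\,\mathbb Ek^4+Ct\beta^2\rho^2+o(t^2+R^2),\qquad\frac12\operatorname{Var}S=\frac38t^2\,\mathbb Ek^4-\frac{t^2}8+o(t^2).$$
The fourth moments cancel. Since $\eta\rho=o(R)$,
$$Ct\beta^2\rho^2+\operatorname{Cov}(Y,S)+\tfrac12\operatorname{Var}Y\le\frac{t^2}{32}+C\beta^4\rho^4+o(R^2).$$

Finally, $\mathbb EY=\beta^2\mathbb ED^2/8\pm\eta(V(1+\delta)-1)$. Insert (13), and use $V'(1)<1$, $\beta^2\delta^2=o(\eta|\delta|)$ and $\beta^2\rho^4=o(R^2)$. For small $\theta$, the cubic term absorbs $C\beta^4\rho^4\le C\theta\beta^2\rho^3$. Substitution in (14) proves the lemma. ∎

### Proof of Lemma 10

Constants here depend only on $\tau$. For fixed $g'$, set
$$j(x)=\sup_v\Big\{g'(\psi(x+v)-\psi(x))-\frac{v^2}{2\lambda}\Big\},\qquad j_0(x)=\frac\lambda2g'^2\psi'(x)^2.$$
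Then $J(q,\lambda)-\chi(q)\lambda/2=\mathbb E(j-j_0)(\sqrt qZ)$.

Both functions lie in $[0,\lambda\sigma_w^2g'^2/2]$, and they agree at distance more than $2\lambda\sigma_w|g'|$ from the kinks. The event $|g'|>m^{-1/2}$ therefore contributes at most
$$C\lambda^2\sigma_w^3\,\mathbb E\big[|g'|^3;\ |g'|>m^{-1/2}\big]\le C\lambda^2.$$

If $|g'|\le m^{-1/2}$, only $|v|\le Cm^{1/4}$ matters. The ramps of $\psi$ then do not interact. On the relevant neighbourhood of each ramp, the Gaussian density is constant up to a factor $1+O(m^{1/4})$.

Rescale a ramp to unit length, reflecting if necessary, and divide $j,j_0$ by $M|g'|$. With $\ell=\lambda\sigma_w|g'|/m$ and $\pi(y)=\min\{y_+,1\}$, they become
$$\hat\jmath(y)=\sup_v\Big\{\pi(y+v)-\pi(y)-\frac{v^2}{2\ell}\Big\},\qquad\hat\jmath_0=\frac\ell2\mathbf 1_{[0,1]}.$$
The function $\hat\jmath$ vanishes for $y\ge1$. For $y\le1$ there are two cases.

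- If $\ell\le2$, then $\hat\jmath+\pi$ equals $(y+\ell/2)_+$ for $y\le1-\ell$, and $1-(1-y)^2/(2\ell)$ on $[1-\ell,1]$.
- If $\ell\ge2$, then $\hat\jmath+\pi=(1-(1-y)^2/(2\ell))_+$.

Integrating,
$$\int(\hat\jmath-\hat\jmath_0)=\begin{cases}-\ell^2/24,&\ell\le2,\\ \tfrac23\sqrt{2\ell}-\tfrac12-\tfrac\ell2,&\ell\ge2.\end{cases}$$
This is at most $-\min\{\ell^2,\ell\}/24$, while $\int|\hat\jmath-\hat\jmath_0|\le C\min\{\ell^2,\ell\}$.

For small $m$, every $|g'|\le m^{-1/2}$ thus contributes a nonpositive amount. The range $1\le|g'|\le2$ contributes at most
$$-c\min\{\lambda^2m^{-3/2},\lambda\}\le-c'\lambda^2/M,$$
which dominates $C\lambda^2$. ∎

## B Optimality of the exponent

We prove Theorem 1(b) by moving the biases along a backpropagated vector. Fix a small constant $\vartheta$, and set
$$K=\lceil(2\vartheta/\varepsilon)^{2/5}\rceil,\qquad U=\vartheta K^{-5/2}\le\varepsilon/2.$$
We take $\varepsilon$ small, so that $K$ is large. Let
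$$a(z)=A\big(\mathbf 1_{\{|z-\tau|\le1/K\}}-Bz\big),$$
with $A>0$ and $B$ chosen so that $\mathbb EZa(Z)=0$ and $\mathbb Ea(Z)^2=1$. Then $A\asymp\sqrt K$ and $B=O(1/K)$.

Let $z^l=G^l\bar\xi^{l-1}$ be the unperturbed preactivations. Put $p^K=a(z^K)$. Going backwards, let $g^{l-1}$ be the first $N$ coordinates of $(G^l)^\top p^l/\sqrt N$, and let $p^{l-1}=\psi'(z^{l-1})\odot g^{l-1}$. Add $Up^l$ to the bias of each layer $l\le K$.

**The large-width recursion.** Limits below are in probability, with $K$ fixed, and empirical laws converge together with their second moments.

Given the forward pass, the restrictions of the $G^l$ to $(\bar\xi^{l-1})^\perp$ are independent Gaussian matrices. Backward induction shows that $|p^l|^2/N\to1$ and $\langle p^l,z^l\rangle/N\to0$. It also shows that the empirical law of $(z^l,g^l)$ tends to that of independent standard variables $(Z,g)$. In particular, the perturbation is admissible.

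Now condition on both passes, and drop layer indices. The block of $G$ orthogonal to $p$ and $\bar\xi$ is still Gaussian, and is independent of the incoming perturbed state $\xi$. With $y$ the projection of $\xi-\bar\xi$ onto $\bar\xi^\perp$, we obtain
$$G(\xi-\bar\xi)=\langle\bar\xi,\xi-\bar\xi\rangle z+\frac{\langle G^\top p,\xi-\bar\xi\rangle}{N}\,p+|y|\tilde g,$$
up to a vector of norm $o(\sqrt N)$.

The change in a coordinate of layer $l$ thus has limiting law
$$\Delta_l=d_lZ+r_l\tilde g+w_lP_l,\qquad P_l=\psi'(Z)g\ \ (l<K),\qquad P_K=a(Z).$$
Here $(d_1,r_1,w_1)=(0,0,U)$. With $E_l=\psi(Z+\Delta_l)-\psi(Z)$, the coefficients satisfy
$$d_{l+1}=\mathbb E[\psi(Z)E_l],\qquad r_{l+1}^2=\mathbb E[E_l^2]-d_{l+1}^2,\qquad w_{l+1}=\mathbb E[gE_l]+U.$$

**Estimating the recursion.** Let $\rho_l^2=d_l^2+r_l^2+w_l^2$ be small. We have $E_l=\psi'(Z)\Delta_l$ unless a kink is crossed. A crossing requires $Z$ to lie within $C\rho_l(1+|g|+|\tilde g|)$ of a kink, so
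$$\mathbb E[|\Delta_l|^j;\ \text{crossing}]\le C\rho_l^{j+1}\qquad(j=0,1,2).$$
Gaussian integration by parts gives $\mathbb E[gE_l]=w_l\,\mathbb E[\psi'(Z)\psi'(Z+\Delta_l)]$. Since $\psi'$ takes only the values $0$ and $\sigma_w$, it follows that
$$|d_{l+1}|\le V'(1)|d_l|+C\rho_l^2,\qquad r_{l+1}^2\le r_l^2+C(d_l^2+w_l^2+\rho_l^3),$$
$$(1-C\rho_l)w_l+U\le w_{l+1}\le w_l+U.$$

If $\rho_j\le\vartheta^{3/4}/K$ for all $j<l\le K$, these inequalities give
$$|d_l|\le CK^{-2},\qquad w_l\le\vartheta K^{-3/2},\qquad r_l\le C\vartheta/K.$$
For small $\vartheta$ and large $K$ this closes the induction. It also gives $w_K\ge\vartheta K^{-3/2}/2$.

**The last layer.** The limiting preactivation in layer $K$ is
$$\zeta+b\,\mathbf 1_{\{|Z-\tau|\le1/K\}},\qquad\zeta=(1+O(K^{-2}))Z+r_K\tilde g,\qquad b=Aw_K\asymp\vartheta/K.$$
Since $\operatorname{Var}\zeta=1+O(K^{-2})$, we have $\mathbb P(\phi(\zeta)=0)=s+O(K^{-2})$.

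Given $\zeta\in(\tau-b,\tau]$, the event $|Z-\tau|\le1/K$ has probability at least $1/2$ when $\vartheta$ is small. The shift therefore activates a fraction at least $cb$ of the neurons. It can deactivate a neuron only for $\mathsf{CST}$, and only when $|\zeta-Z|\ge\tau$, which has probability $O(K^{-2})$.

The limiting law has no atoms, so $s_K(x;\Theta)$ converges to a value at most
$$s-c\vartheta/K+O(K^{-2})\le s-c'\varepsilon^{2/5}.$$
This proves Theorem 1(b). ∎
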